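# Solvency Games with Several Accounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an investor who must keep $d$ accounts positive forever, choosing at each step from a finite menu of vector-valued gambles. We assume that the gambles are bounded and irreducible, with integer or real payoffs, and that survival is possible. We show that the least probability of ruin $p^*(w)$ is governed by finitely many price vectors $\theta^1,\dots,\theta^m$. It agrees with $\max_j e^{-\theta^j\cdot w}$ up to a polynomial factor, and we characterize the games in which this factor can be replaced by a constant. In every direction outside finitely many hyperplanes we obtain the exact asymptotics $p^*(w)\sim c_je^{-\theta^j\cdot w}$. In these directions, every action that is optimal at large wealth has the smallest Perron root in the one-account game obtained by pooling the accounts at the prices $\theta^j$. For $d=1$ this recovers the "rich man's strategy" theorem of Berger, Kapur, Schulman and Vazirani and extends it to real payoffs. For $d\ge2$, ties between Perron roots can persist under perturbation, and a rich player may need $d$ different actions.

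## 1. Introduction

An institution stays solvent only while it meets every one of its obligations. Berger, Kapur, Schulman and Vazirani [4] introduced *solvency games* to study a player with a single obligation, that of keeping one balance positive. They found that a rich player should rank gambles by one number, the Perron root: if one gamble has the strictly smallest root, it is the only optimal choice at large wealth. We determine what becomes of this principle when there are several balances.

The model is as follows. The *wealth* of the player is a vector $w$ of $d$ balances. An *action* is a probability distribution on payoff vectors. At each step the player chooses an action from a finite set $\mathcal A$, and a sample from it is added to the wealth. The player is ruined as soon as some balance is $\le0$. Money cannot be moved between accounts. We are interested in

$$p^*(w)=\inf_{\pi}\ \Pr[\text{ruin, starting from } w \text{ and following strategy }\pi],$$

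and in the strategies that attain it.

Here is an illustration with two accounts and two actions.

| Payoff | $(1,0)$ | $(-1,0)$ | $(0,1)$ | $(0,-1)$ |
|---|---|---|---|---|
| Action A | 9/27 | 1/27 | 9/27 | 8/27 |
| Action B | 9/27 | 8/27 | 9/27 | 1/27 |

Both actions have positive drift in both accounts. Starting from $(n,n)$, a player who sticks to one action is ruined with probability at least $(8/9)^n$. A player who chooses by tossing a coin of any fixed bias is ruined with probability at least $2^{-n}$. If the accounts were merged, the probability of ruin would be $4^{-n}$ whatever the player did. Our results show that $p^*(n,n)\sim c\,4^{-n}$. Under optimal play, separating these accounts costs only a constant factor.

### 1.1. Motivation

One motivation of [4] was the regulation of banks. A bank faces several requirements at once, on capital, on liquidity and on each subsidiary, and a surplus under one does not cure a shortfall under another. The same is true of an insurer with segregated funds. A gamble that protects one balance may expose another, so gambles can be ranked only after relative values are assigned to the accounts. We will see that the game supplies these values itself, from a finite list.

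A second reason comes from within the theory. The counterexamples of [4, 9] rely on two actions having exactly the same Perron root. With one account, a small perturbation removes such a tie. With several accounts, the relevant prices can move so as to preserve it.

### 1.2. Related work

For one account with integer payoffs, [4, Theorem 3.6] gives the rich man's strategy and [4, Theorem 3.7] shows that ties can destroy it. Guilmant, Luca, Mayr, Ouaknine and Worrell [9] recently showed that with ties the optimal strategy can be aperiodic. Exact ruin asymptotics under optimal control are known for one-dimensional insurance models; see Hipp and Schmidli [12].

In several dimensions, exact asymptotics have been obtained for *uncontrolled* processes [2, 15]. The general results for *controlled* processes are on the logarithmic scale. They identify an exit exponent with the value of a differential game, which has been computed in special cases [1, 6, 8]. Shimkin [16] studies extremal large-deviation rates for controlled i.i.d. sums. McKean and Shepp [14] solve one control problem for two Brownian firms exactly, and our Example 4.2 is a lattice version of their solution. We know of no earlier exact asymptotics for a general class of controlled ruin problems in several dimensions.

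Several ideas are borrowed. Our formula for the exponent is an analogue of Blackwell's reduction of approachability to half-spaces [5], and of Hopf's formula for Hamilton–Jacobi equations [3]. The two parts of Lemma 2.1 are versions of results of Hillestad and Jacobsen [11] and of Hoffman [13]. Sums of exponentials are used to smooth a minimum of affine functions by Dupuis and Wang [7]. The drift estimate in Lemma 3.8 is of the type introduced by Hajek [10]. We prove the versions that we need.

### 1.3. Results

We address three questions, under the standing assumptions of Section 1.4.

1. How small can the probability of ruin be made?
2. What does the optimal strategy do at large wealth? Is there still a rich man's strategy?
3. Does some nearly optimal strategy have a finite description?

For the first, pool the accounts at fixed prices. This gives a one-account game that is easier than the original, and hence a lower bound on $p^*$. The best exponent obtained in this way has the form $I(w)=\min_j\theta^j\cdot w$ for finitely many *critical prices* $\theta^j$. Theorem 3.4 shows that $p^*(w)$ equals $e^{-I(w)}$ up to a polynomial factor, uniformly in $w$. Theorem 3.5 shows that $p^*(w)\sim c_je^{-\theta^j\cdot w}$ in the directions where $\theta^j$ is the unique minimizer. Theorem 4.1 says exactly when the polynomial factor can be replaced by a constant everywhere.

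For the second, Theorem 3.5 shows that in these same directions a rich player uses only actions whose Perron root at the prices $\theta^j$ is smallest. If $\theta^j$ has $k$ nonzero coordinates, then at least $k$ actions tie, and a strategy that uses fewer than $k$ of them when rich is exponentially worse than optimal (Corollary 3.6). The case $k=d$ occurs for an open set of probabilities in every dimension.

For the third, the upper bound of Theorem 3.4 is achieved by minimizing, one step ahead, the expectation of a finite sum of exponentials tuned to the initial wealth.

### 1.4. Notation and terminology

Wealths and payoffs lie in $G$, which is either $\mathbb Z^d$ or $\mathbb R^d$. Inequalities between vectors are coordinatewise, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_d$ are the standard basis vectors. A wealth is *solvent* if all its coordinates are positive. We set $p^*(w)=1$ when $w$ is not solvent.

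An action $A$ is a probability distribution on $G$ with bounded support. We write $X_A$ for a sample from it, and fix an integer $L\ge1$ with $|X_A|\le L$ for all $A$. The action is *irreducible* if the finite sums of points of its support are dense in $G$. For $G=\mathbb Z$ this means payoffs of both signs with greatest common divisor 1, as in [4].

A *price* is a nonzero vector $\theta\ge0$. The game is *favorable* if for every price $\theta$ some action has $\theta\cdot\mathbf EX_A>0$.

*Throughout, $\mathcal A$ is finite, all actions are irreducible, and the game is favorable.*

An irreducible action is not supported in a half-space bounded by a hyperplane through 0. So $\mathbf E(v\cdot X_A)^+$ is bounded below over unit vectors $v$, and there is $c_0>0$ with

$$\Pr[v\cdot X_A\ge c_0]\ge c_0\quad\text{for every action } A \text{ and unit vector } v. \tag{1.1}$$

A *strategy* may use the history and may randomize. It is *stationary* if it is a Borel function of the current wealth. We write $W_t$ for the wealth at time $t$, $\tau$ for the time of ruin, and $p^\pi(w)$ for the ruin probability under $\pi$. The letters $c,C$ denote positive constants that may change from line to line.

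### 1.5. Structure of the paper

Section 2 studies pooled games and constructs the critical prices. Section 3 states and proves the main results. Section 4 treats the exceptional directions, and Section 5 lists open questions. Appendix A verifies the examples.

## 2. Pooled games

For an action $A$ and $\theta\in\mathbb R^d$, let

$$\varphi_A(\theta)=\mathbf Ee^{-\theta\cdot X_A},\qquad K_A=\{\theta:\varphi_A(\theta)\le1\}.$$

The function $\varphi_A$ is smooth. By (1.1) it is strictly convex and $K_A$ is compact. Since $\varphi_A(0)=1$,

$$\theta\in K_A\setminus\{0\}\quad\Longrightarrow\quad\varphi_A(t\theta)<1\ \text{ for }0<t<1. \tag{2.1}$$

The *pooled game* at a price $\theta$ has the single balance $\theta\cdot w$ and the payoffs $\theta\cdot X_A$. Ruin in it implies ruin in the original game. The *Perron root* of $A$ in the pooled game is the smallest $z\in(0,1]$ with $\mathbf Ez^{\theta\cdot X_A}=1$. Let $\lambda(\theta)$ be the smallest of these roots over $A\in\mathcal A$, and for $w\ge0$ define $I(w)$ by

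$$e^{-I(w)}=\sup_\theta\ \lambda(\theta)^{\theta\cdot w}.$$

Call a price *adverse* if $\varphi_A(\theta)\ge1$ for every action, and let $\Omega$ be the set of adverse prices. For $t>0$, the price $t\theta$ is adverse exactly when $t\ge-\log\lambda(\theta)$. Hence

$$I(w)=\inf_{\theta\in\Omega}\theta\cdot w. \tag{2.2}$$

Although $\Omega$ has a curved boundary, $I$ is piecewise linear. The reason is the following lemma, in which the empty set counts as a polytope.

**Lemma 2.1.** *Let $P$ be a polytope and let $K_1,\dots,K_k$ be closed convex sets.*

*(a) The closed convex hull of $P\setminus\bigcup_iK_i$ is a polytope.*

*(b) If the $K_i$ cover $P$, then $P$ is a union of polytopes $P_i\subseteq K_i$.*

*Proof.* (a) Let $Y=P\setminus\bigcup_iK_i$ and fix $a\in\overline Y$. Choose $r>0$ so that the ball of radius $2r$ about $a$ misses each $K_i$ not containing $a$, and satisfies each defining inequality of $P$ that is strict at $a$.

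Let $y\in Y$ with $|y-a|<r$. Then $2y-a\in P$. Moreover $2y-a$ lies in no $K_i$ containing $a$, since otherwise the midpoint $y$ would too. Thus $2y-a\in Y$. Taking limits, $2y-a\in\overline Y$ for every $y\in\overline Y$ with $|y-a|<r$.

So the open ball of radius $r$ about $a$ contains no extreme point of $\operatorname{conv}\overline Y$ except possibly $a$. Finitely many such balls cover $\overline Y$, so there are finitely many extreme points.

(b) Replace $K_1$ by the closed convex hull of $P\setminus\bigcup_{i\ge2}K_i$. This is a polytope inside $P\cap K_1$, and the sets still cover $P$. Repeat with $K_2,\dots,K_k$. ∎

Let $D=\operatorname{conv}\Omega+\mathbb R^d_{\ge0}$. Its *floor* $F$ is the set of $\theta\in D$ such that no other $\theta'\in D$ satisfies $\theta'\le\theta$. Note that $0\notin D$.

**Proposition 2.2.** *The set $D$ is a polyhedron. Let $\theta^1,\dots,\theta^m$ be its vertices and $Q$ their convex hull.*

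*(a) Each $\theta^j$ is adverse, and $I(w)=\min_j\theta^j\cdot w$.*

*(b) Every coordinate axis contains some $\theta^j$.*

*(c) The floor is a union of faces of $Q$, and is covered by the sets $K_A$.*

*Proof.* By favorability and compactness, $\min_A\varphi_A(\theta)\le1-c|\theta|+O(|\theta|^2)$ for small prices. So $\Omega$ stays away from 0 and is closed.

Choose $r$ with $|\theta|_1<r$ on every $K_A$, and let $P=\{\theta\ge0:|\theta|_1\le r\}$. By (2.1), $\Omega\cap P$ is the closure of $P\setminus\bigcup_AK_A$. Every price of $\ell_1$-norm $r$ is adverse, so $D=\operatorname{conv}(\Omega\cap P)+\mathbb R^d_{\ge0}$. By Lemma 2.1(a), $D$ is a polyhedron with vertices in $\Omega$, and $D=Q+\mathbb R^d_{\ge0}$. With (2.2) this gives (a).

The intersection of $D$ with an axis is a nonempty face of $D$. Its endpoint is a vertex, which gives (b).

For (c), first note that $F\subseteq Q$. Suppose that $\theta^\circ\in F$ is in the relative interior of a face of $Q$, and let $\theta$ be any point of that face. If $\theta-v\in D$ for a nonzero $v\ge0$, then convexity gives $\theta^\circ-tv\in D$ for small $t>0$, a contradiction. So the whole face lies in $F$. Finally, if $\theta\in F$ and $0<t<1$, then $t\theta\notin\Omega$, so $t\theta\in\bigcup_AK_A$. This union is closed. ∎

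We call $\theta^1,\dots,\theta^m$ the *critical prices*, and use (a) to define $I$ on all of $\mathbb R^d$. By (b),

$$I(w)\le0\quad\text{whenever } w \text{ is not solvent.} \tag{2.3}$$

Each critical price has a nonempty open convex cone

$$\Gamma_j=\{w\in\mathbb R^d_{>0}:\ \theta^j\cdot w<\theta^k\cdot w\text{ for all }k\ne j\}.$$

The rest of the positive orthant lies in finitely many hyperplanes, and we refer to it as the *walls*.

An action is *tight* at $\theta^j$ if $\varphi_A(\theta^j)=1$. Since $\theta^j\in\Omega\cap F$, tight actions exist. They are exactly the actions of smallest Perron root in the pooled game at $\theta^j$.

**Lemma 2.3.** *Let $\theta=\theta^j$ and $\mathcal S\subseteq\mathcal A$. Let $\mathcal C(\mathcal S)$ be the cone generated by the gradients $\nabla\varphi_A(\theta)$ of the tight actions $A\in\mathcal S$, together with those $e_i$ for which $\theta_i=0$. If $w\notin\mathcal C(\mathcal S)$, there is a price $\theta'$ with $\theta'\cdot w<\theta\cdot w$ and $\varphi_A(\theta')\ge1$ for all $A\in\mathcal S$. In particular, $\Gamma_j\subseteq\mathcal C(\mathcal A)$.*

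*Proof.* Farkas' lemma gives $v$ with $v\cdot w<0$ and $v\cdot g\ge0$ for every generator $g$. For small $t>0$, the vector $\theta'=\theta+tv$ is a price. We have $\varphi_A(\theta')\ge1$ for tight $A\in\mathcal S$ by convexity, and for the other $A\in\mathcal S$ by continuity. If $\mathcal S=\mathcal A$ and $w\in\Gamma_j$, such a $\theta'$ would contradict (2.2). ∎

**Remark 2.4.** Since $\Gamma_j$ is open, the generators of $\mathcal C(\mathcal A)$ span $\mathbb R^d$. So a critical price with $k$ nonzero coordinates is a nonsingular solution of $k$ equations $\varphi_A(\theta)=1$ in those coordinates. For integer payoffs these are polynomial equations of degree at most $2dL$ in the variables $e^{-\theta_i}$. Bézout's theorem then gives $m\le(4dL|\mathcal A|)^d$.

## 3. Optimal strategies

We begin with three elementary statements.

**Fact 3.1.** *Under any strategy, almost surely either the player is ruined or every balance tends to infinity.*

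*Proof.* Whenever some balance is at most $M$, (1.1) shows that the conditional probability of ruin is at least $c_0^{\lceil M/c_0\rceil}$. Apply Lévy's zero–one law. ∎

This proof does not use favorability, and it explains that assumption. If $\theta\cdot\mathbf EX_A\le0$ for all $A$, then $\theta\cdot W_{t\wedge\tau}$ is a supermartingale bounded below. It converges, so ruin is certain.

**Proposition 3.2.** *The function $p^*$ is Borel and nonincreasing in each coordinate. For solvent $w$,*

$$p^*(w)=\min_{A}\mathbf Ep^*(w+X_A). \tag{3.1}$$

*A stationary strategy is optimal if and only if it always chooses an action attaining this minimum.*

*Proof.* Let $p_t$ be the least probability of ruin within $t$ steps. By backward induction it is Borel and nonincreasing, and $p_{t+1}(w)=\min_A\mathbf Ep_t(w+X_A)$ for solvent $w$. As $\mathcal A$ is finite, the increasing limit $p_\infty\le p^*$ satisfies (3.1). A strategy that chooses minimizers makes $p_\infty(W_{t\wedge\tau})$ a martingale, so it is ruined with probability at most $p_\infty(w)$. Hence $p_\infty=p^*$ and this strategy is optimal. Conversely, an optimal stationary $\pi$ satisfies $p^*(w)=\mathbf Ep^*(w+X_{\pi(w)})$. ∎

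We say that an action attaining the minimum in (3.1) is *optimal at $w$*.

**Lemma 3.3.** *Let $\theta$ be a price and $M\ge0$. Suppose that, whenever all balances exceed $M$, the strategy $\pi$ uses only actions with $\varphi_A(\theta)\ge1$. Then $p^\pi(w)\ge ce^{-\theta\cdot w}$ for all solvent $w$, where $c$ depends only on $\theta$, $M$ and the game.*

*Proof.* Let $\sigma$ be the first time some balance is at most $M$. Then $e^{-\theta\cdot W_{t\wedge\sigma}}$ is a submartingale bounded by $e^{L|\theta|}$. By Fact 3.1 it tends to 0 on $\{\sigma=\infty\}$. Thus $\Pr[\sigma<\infty]\ge e^{-L|\theta|-\theta\cdot w}$. Given $\sigma<\infty$, ruin has probability at least $c_0^{\lceil M/c_0\rceil}$. ∎

### 3.1. Structure of optimal strategies

Different prices call for different actions. The first theorem says that one strategy can nevertheless do almost as well as the hardest pooled game allows.

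**Theorem 3.4.** *There is a constant $C$ such that, for all solvent $w\in G$,*

$$C^{-1}e^{-I(w)}\le p^*(w)\le C(1+I(w))^Ce^{-I(w)}.$$

Away from the walls we can be exact. For $0<\delta\le1$, let $\Gamma_j(\delta)$ be the set of $w\ne0$ such that the open ball of radius $\delta|w|$ about $w$ lies in $\Gamma_j$. These sets are convex cones, and they increase to $\Gamma_j$ as $\delta\downarrow0$.

**Theorem 3.5.** *For each $j$ there is $c_j\in(0,\infty)$ such that the following hold for every $\delta\in(0,1]$.*

*(a) $p^*(w)\,e^{\theta^j\cdot w}\to c_j$ as $|w|\to\infty$ in $G\cap\Gamma_j(\delta)$.*

*(b) For all sufficiently large $w\in G\cap\Gamma_j(\delta)$, every action optimal at $w$ is tight at $\theta^j$.*

When $d=1$ there is one critical price and there are no walls. Part (b) then contains [4, Theorem 3.6]. It also covers irreducible real payoffs; the real-valued model was proposed in [4, Section 5] and left unexplored there.

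**Corollary 3.6.** *Suppose that $\theta^j$ has $k$ nonzero coordinates, and that $\mathcal S\subseteq\mathcal A$ contains fewer than $k$ actions tight at $\theta^j$. Let $\pi$ use only actions from $\mathcal S$ whenever all balances exceed some threshold. Then for some solvent $w\in\mathbb Z^d$ the ratio $p^\pi(nw)/p^*(nw)$ grows exponentially in $n$. In particular, every optimal stationary strategy uses at least $k$ different actions at wealths whose smallest balance is arbitrarily large.*

*Proof.* The cone $\mathcal C(\mathcal S)$ has fewer than $d$ generators, so it misses some integer point $w\in\Gamma_j$. Take $\theta'$ from Lemma 2.3. Then $\theta'\cdot w<I(w)$, and Lemma 3.3 gives $p^\pi(nw)\ge ce^{-n\theta'\cdot w}$. Compare with Theorem 3.4. ∎

Appendix A gives, for every $d$, an open set of games with $k=d$. It includes games in which every action has positive drift in every account.

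### 3.2. A nearly optimal strategy

We look for a supermartingale that is a weighted sum of exponentials $e^{-\theta\cdot W_t}$. An action $A$ controls only the terms with $\theta\in K_A$. We therefore choose the weights so that, at every wealth, all the significant terms belong to the same $K_A$.

**Lemma 3.7.** *There are a finite set $E\subseteq Q$ containing the critical prices, a function $h:E\to[0,\infty)$ and a number $\gamma>0$ with the following property. For every $y\ge0$, writing $\psi_y(\theta)=\theta\cdot y+h(\theta)$, the set*

$$\{\theta\in E:\ \psi_y(\theta)\le\gamma+\min\nolimits_E\psi_y\}$$

*is contained in a single $K_A$.*

*Proof.* By Proposition 2.2(c) and Lemma 2.1(b), the floor is a union of finitely many polytopes, each contained in some $K_A$. Call these polytopes *pieces*. Choose affine functions $H_1,\dots,H_s$ such that each piece is defined by some of the inequalities $H_i\ge0$. Put

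$$h(\theta)=\sum_{i=1}^s|H_i(\theta)|+\kappa(\theta_1+\dots+\theta_d),$$

with $\kappa>0$ so large that $h$ is strictly increasing in each coordinate. The sets $Q\cap\{\pm H_1\ge0,\dots,\pm H_s\ge0\}$ are polytopes that cover $Q$, and $h$ is affine on each. Let $E$ be the set of all their vertices. Then $E$ contains the critical prices and $\min_E\psi_y=\min_Q\psi_y$.

Fix $y\ge0$, and let $N$ be the set of minimizers of $\psi_y$ on $Q$. Since $\psi_y$ is convex and strictly increasing in each coordinate, $N$ is a convex subset of the floor. The function $\psi_y$ is constant on $N$ and is a sum of convex functions, so each $|H_i|$ is affine on $N$. Hence no $H_i$ takes both signs on $N$.

Choose a piece containing a relative interior point of $N$. Each $H_i$ defining this piece is nonnegative at that point, and therefore on all of $N$. So $N$ lies in the piece, and thus in one $K_A$.

It remains to find $\gamma$. If $S\subseteq E$ is contained in no $K_A$, we have shown that

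$$\max\nolimits_S\psi_y-\min\nolimits_E\psi_y>0\qquad\text{for all }y\ge0.$$

The left side is a maximum of finitely many affine functions of $y$. By linear programming it attains its infimum on the orthant, so the infimum is positive. Take $\gamma$ smaller than all these infima. ∎

*Proof of Theorem 3.4.* The lower bound is Lemma 3.3 with $M=0$, applied to each critical price.

For the upper bound, fix the initial wealth $w$ and put $n=2+I(w)$. For a number $T>0$ to be chosen, define

$$\Phi(x)=\sum_{\theta\in E}\exp\bigl(-(1-1/n)\,\theta\cdot x-Th(\theta)\bigr).$$

By (2.1) there is $b\in(0,1/2]$ with $\varphi_A(\theta/2)\le1-b$ for all $A$ and all $\theta\in E\cap K_A$. Convexity between $\theta/2$ and $\theta$ gives

$$\varphi_A((1-1/n)\theta)\le1-2b/n\qquad(\theta\in E\cap K_A). \tag{3.2}$$

Let $C_1\ge1$ bound $\varphi_A(t\theta)$ over all $A$, all $\theta\in E$ and all $t\in[0,1]$.

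Let $x$ be solvent, and let $\mu$ be the largest term of $\Phi(x)$. Apply Lemma 3.7 with $y=(1-1/n)x/T$. It gives an action $A$ such that every term of size at least $e^{-\gamma T}\mu$ has $\theta\in K_A$. By (3.2), each of these terms decreases in expectation under $A$, and the largest decreases by at least $2b\mu/n$. Hence

$$\mathbf E\Phi(x+X_A)-\Phi(x)\le\mu\left(-\frac{2b}n+|E|C_1e^{-\gamma T}\right).$$

Take $T=\gamma^{-1}\log(|E|C_1n/2b)$, so that the right side is zero.

Let the player always choose an action minimizing $\mathbf E\Phi(x+X_A)$. Then $\Phi(W_{t\wedge\tau})$ is a supermartingale. Initially $\Phi(w)\le|E|e^{1-I(w)}$. At ruin, (2.3) gives $\Phi(W_\tau)\ge e^{-T\max_E h}$. Therefore

$$p^*(w)\le|E|\,e^{T\max_E h}\,e^{1-I(w)}\le Cn^Ce^{-I(w)}.\qquad∎$$

### 3.3. Exact asymptotics

Fix $j$ and write $\theta=\theta^j$, $\Gamma=\Gamma_j$, and

$$u(w)=e^{\theta\cdot w}p^*(w).$$

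Within distance $L$ of $\Gamma$, the difference $\theta\cdot w-I(w)$ is bounded. So Theorem 3.4, with (2.3) for insolvent points, gives

$$u(w)\le C(1+|w|)^C\qquad\text{if }\operatorname{dist}(w,\Gamma)\le L. \tag{3.3}$$

We study $u$ through an auxiliary controlled walk, whose *moves* are the following distributions:

- for each tight action $A$, the tilted distribution $e^{-\theta\cdot x}A(dx)$, which has mean $-\nabla\varphi_A(\theta)$;
- the point mass at $-e_i$, for each $i$ with $\theta_i=0$;
- the point mass at 0.

By (3.1) and the monotonicity of $p^*$, the function $u$ is subharmonic for every move. That is, if $X$ is sampled from a move, then

$$u(w)\le\mathbf Eu(w+X)\qquad\text{for solvent }w. \tag{3.4}$$

The negatives of the means of mixtures of moves form a polytope that contains 0 and generates $\mathcal C(\mathcal A)$. Near 0 this polytope coincides with that cone. By Lemma 2.3, there is therefore $\rho>0$ such that

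$$\text{for each } g\in\Gamma\text{ with }|g|\le\rho,\text{ some mixture of moves has mean }-g. \tag{3.5}$$

This lets us steer the auxiliary walk from a distant point to a chosen target, with an error that does not grow with the distance.

**Lemma 3.8.** *For each $\delta\in(0,1]$ there are $a,C>0$ with the following property. Let $y,z\in G$ satisfy $z\in\Gamma(\delta)\cup\{0\}$, $y-z\in\Gamma(\delta)$ and $|y-z|\ge\rho$. Then there is a random point $Y\in G$ such that $\mathbf Ee^{a|Y-z|}\le C$ and*

$$u(y)\le\mathbf E\bigl[u(Y);\ |Y-z|<\delta|z|/2\bigr]+Ce^{-a|z|}.$$

*Proof.* Put $n=\lceil2|y-z|/\rho\rceil$ and $b=(y-z)/n$, so that $\rho/3\le|b|\le\rho/2$. Let $\varepsilon=\delta\rho/4$. Every $g$ with $|g-b|\le\varepsilon$ lies in $\Gamma$ and has $|g|\le\rho$.

We track the straight path $z_t=y-tb$, $0\le t\le n$. Start at $Y_0=y$ and write $\xi_t=Y_t-z_t$. At time $t$, use (3.5) to take a step with mean $-b-\varepsilon\xi_t/|\xi_t|$, omitting the last term if $\xi_t=0$. The increment $\Delta=\xi_{t+1}-\xi_t$ then has conditional mean $-\varepsilon\xi_t/|\xi_t|$ and norm at most $L'=L+\rho$. For $\xi\ne0$,

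$$|\xi+\Delta|\le|\xi|+\frac{\Delta\cdot\xi}{|\xi|}+\frac{L'^2}{2|\xi|}.$$

So $|\xi_t|$ has conditional drift at most $-\varepsilon/2$ whenever $|\xi_t|\ge L'^2/\varepsilon$. Take $a=\varepsilon/(4L'^2)$ and use $e^s\le1+s+s^2$ for $|s|\le1$. This gives

$$\mathbf Ee^{a|\xi_{t+1}|}\le(1-a\varepsilon/4)\,\mathbf Ee^{a|\xi_t|}+C,$$

and hence

$$\mathbf Ee^{a|\xi_t|}\le C\qquad(0\le t\le n), \tag{3.6}$$

with $C$ independent of $y$ and $z$. Set $Y=Y_n$.

Let $\sigma$ be the first $t\le n$ with $|\xi_t|\ge\delta|z_t|/2$, or $\infty$ if there is none. Note that $\sigma\ge1$. Since $z_t=z+(n-t)b\in\Gamma(\delta)\cup\{0\}$, the walk lies in $\Gamma$ before time $\sigma$. By (3.4),

$$u(y)\le\mathbf E[u(Y_n);\ \sigma=\infty]+\sum_{t=1}^n\mathbf E[u(Y_t);\ \sigma=t].$$

The first term is at most the expectation in the statement. On $\{\sigma=t\}$, the point $Y_t$ is within $L$ of $\Gamma$ and $|Y_t|\le(1+2/\delta)|\xi_t|$. So (3.3) gives

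$$u(Y_t)\le Ce^{a|\xi_t|/2}\le Ce^{a|\xi_t|}e^{-a\delta|z_t|/4}.$$

Because $z$ and $b$ are nonnegative, $|z_t|\ge\frac12(|z|+(n-t)\rho/3)$. By (3.6) the sum is at most $Ce^{-a\delta|z|/8}$. Replacing $a$ by $a\delta/8$ completes the proof. ∎

*Proof of Theorem 3.5.* Choose $\delta_0$ so that $\Gamma(\delta_0)$ contains an integer point. It suffices to treat $\delta\le\delta_0/2$. Let $U(\delta)$ be the limit superior of $u(w)$ as $|w|\to\infty$ in $G\cap\Gamma(\delta)$. Lemma 3.8 with $z=0$ shows that $U(\delta)<\infty$. Theorem 3.4 shows that $U(\delta)>0$.

Given $z\in G\cap\Gamma(\delta)$, every sufficiently large $y\in G\cap\Gamma(\delta)$ has $y-z\in\Gamma(\delta/2)$. For such $y$, Lemma 3.8 with parameter $\delta/2$ gives

$$u(y)\le\mathbf E\bigl[u(Y);\ |Y-z|<\delta|z|/4\bigr]+o(1),\qquad\mathbf Ee^{a|Y-z|}\le C. \tag{3.7}$$

Here and below, $o(1)$ refers to $|z|\to\infty$ and is uniform in $y$. Observe also that if $z\in\Gamma(\delta')$ with $\delta'\ge\delta$, then every point within $\delta|z|/4$ of $z$ lies in $\Gamma(\delta'/2)$ and has norm at least $|z|/2$.

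*The limit superior does not depend on $\delta$.* In (3.7), take the limit superior over $y$, and then let $z\to\infty$ in $G\cap\Gamma(\delta_0)$. By the observation, $U(\delta)\le U(\delta_0/2)$. The reverse inequality is immediate. Call the common value $U$.

*The limit inferior also equals $U$.* Now let $z\to\infty$ arbitrarily in $G\cap\Gamma(\delta)$. Since $U(\delta/2)=U$, we have $u\le U+o(1)$ within distance $\delta|z|/4$ of $z$. By (3.7) there is $R$, independent of $y$ and $z$, with $\Pr[|Y-z|\le R]\ge1/2$.

Fix $\eta>0$ and one tight action. There are $k$ and $\beta>0$ such that, from any $x\in G$ with $|x-z|\le R$, the walk that repeats the corresponding move visits $z+[0,\eta]^d$ within $k$ steps with probability at least $\beta$. For $G=\mathbb Z^d$ this is immediate from irreducibility. For $G=\mathbb R^d$, irreducibility gives a finite sequence of support points leading from $x$ into the interior of the box. Small perturbations of $x$ and of these points preserve this property, and compactness makes $k$ and $\beta$ uniform.

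By monotonicity of $p^*$, we have $u\le e^{\eta|\theta|_1}u(z)$ on the box. Put

$$s(z)=\max\{0,\ U-e^{\eta|\theta|_1}u(z)\}.$$

Stop the walk on entering the box or after $k$ steps. By (3.4), $u(x)\le U-\beta s(z)+o(1)$ whenever $|x-z|\le R$. Insert this in (3.7) and take the limit superior over $y$:

$$U\le U-\tfrac12\beta s(z)+o(1).$$

Thus $s(z)\to0$. Since $\eta$ was arbitrary, $\liminf u(z)\ge U$. This proves (a), with $c_j=U$.

For (b), note that if $w\in\Gamma(\delta)$ is large, then $w+X_A\in\Gamma(\delta/2)$. By (a),

$$\frac{\mathbf Ep^*(w+X_A)}{p^*(w)}=\mathbf E\left[e^{-\theta\cdot X_A}\frac{u(w+X_A)}{u(w)}\right]\longrightarrow\varphi_A(\theta).$$

The left side equals 1 when $A$ is optimal at $w$, and the limit exceeds 1 when $A$ is not tight. ∎

## 4. The walls

On a wall the polynomial factor in Theorem 3.4 may be needed. Whether a constant suffices can be read off from the pooled games. Call the game *regular* if, for every $w\in\mathbb R^d_{>0}$, all minimizers in (2.2) are critical prices.

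**Theorem 4.1.** *There is $C$ with $p^*(w)\le Ce^{-I(w)}$ for all solvent $w\in G$ if and only if the game is regular.*

*Proof.* For $w\in\mathbb R^d_{>0}$, let $F_w$ be the set of minimizers of $\theta\cdot w$ on $D$. It is the convex hull of the critical prices it contains, so there are finitely many such faces.

*Necessity.* Suppose that the bound holds, but that some $\theta\in\Omega\cap F_{w_0}$ is not critical. Write $\theta=\sum_{j\in J}\alpha_j\theta^j$, with $\alpha_j>0$ summing to 1. Put $u(w)=e^{\theta\cdot w}p^*(w)$, and let $\ell$ be the limit inferior of $u(w)$ as $\theta\cdot w\to\infty$ in $G$. Then $\ell>0$ by Lemma 3.3, and $\ell<\infty$ because $u$ is bounded near the ray through $w_0$.

Call a sequence $(w_n)$ *minimizing* if $\theta\cdot w_n\to\infty$ and $u(w_n)\to\ell$. Its terms are eventually solvent. For solvent $w$, Lemma 3.3 gives $u(w)\ge ce^{(\theta-\theta^j)\cdot w}$ for every $j$. So the numbers $(\theta-\theta^j)\cdot w_n$ are eventually bounded above. Their $\alpha$-weighted average is zero, so for $j\in J$ they are also bounded below. Fix $j\in J$ and put $v=\theta-\theta^j\ne0$. We have shown that

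$$\limsup_n|v\cdot w_n|\le C\quad\text{for every minimizing sequence,} \tag{4.1}$$

with $C$ independent of the sequence.

Take a minimizing sequence, and let $A_n$ be optimal at $w_n$. Choose $\varepsilon_n\to0$ so that $u\ge\ell-\varepsilon_n$ within distance $L$ of $w_n$. Since $\varphi_{A_n}(\theta)\ge1$, for large $n$ we have

$$\mathbf E\bigl[e^{-\theta\cdot X_{A_n}}\bigl(u(w_n+X_{A_n})-\ell+\varepsilon_n\bigr)\bigr]\le u(w_n)-\ell+\varepsilon_n\longrightarrow0.$$

The integrand is nonnegative. By (1.1) there are payoffs $x_n$ with $v\cdot x_n\ge c_0|v|$ such that $(w_n+x_n)$ is again minimizing. Repeating this finitely many times contradicts (4.1).

*Sufficiency.* Assume that the game is regular. For a probability vector $\alpha$ on the critical prices, write $\bar\theta=\sum_j\alpha_j\theta^j$ and $\nu=1-\max_j\alpha_j$. We need two estimates.

First, there is $b_1>0$ such that

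$$\min_A\varphi_A(\bar\theta)\le1-b_1\nu\quad\text{whenever }\alpha\text{ is supported in one face }F_w. \tag{4.2}$$

Each $\theta^k$ is an extreme point, so $|\bar\theta-\theta^k|\ge c(1-\alpha_k)\ge c\nu$. It therefore suffices to prove (4.2) with $\min_k|\bar\theta-\theta^k|$ in place of $\nu$. Away from the critical prices this follows from regularity and compactness. Near $\theta^k\in F_w$, write $\bar\theta=\theta^k+tv$, where $v$ is a unit vector in the tangent cone of $F_w$ at $\theta^k$. Some tight action has $\nabla\varphi_A(\theta^k)\cdot v<0$. Otherwise convexity would put $\theta^k+tv$ in $\Omega\cap F_w$ for all small $t>0$, contrary to regularity. Compactness in $v$ and Taylor's theorem now give (4.2).

Second, there is $b_2>0$ such that, for every solvent $w$, the critical prices with $\theta^j\cdot w\le(1+b_2)I(w)$ lie in a common face $F_{w'}$. Indeed, suppose that $\{\theta^j:j\in J\}$ lies in no such face. The function $\max_{j\in J}\theta^j\cdot w$ attains its minimum on the polyhedron $\{I\ge1\}$, which consists of positive vectors by (2.3). This minimum must exceed 1. There are finitely many sets $J$, and homogeneity gives the claim.

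Now, for $0<\varepsilon\le1$, define

$$\Psi(w)=\Bigl(\sum_je^{-\varepsilon\theta^j\cdot w}\Bigr)^{1/\varepsilon},\qquad\text{so that}\quad e^{-I}\le\Psi\le m^{1/\varepsilon}e^{-I}.$$

Given a solvent $w$, take $\alpha_j$ proportional to $e^{-\varepsilon\theta^j\cdot w}$. Since $\sum_j\alpha_j|\theta^j-\bar\theta|^2=O(\nu)$, for $|x|\le L$ we have

$$\frac{\Psi(w+x)}{\Psi(w)}=e^{-\bar\theta\cdot x}\Bigl(\sum_j\alpha_je^{-\varepsilon(\theta^j-\bar\theta)\cdot x}\Bigr)^{1/\varepsilon}=e^{-\bar\theta\cdot x}\bigl(1+O(\varepsilon\nu)\bigr),$$

with an implied constant independent of $\varepsilon$ and $w$. By the second estimate, $\alpha$ is within $O(e^{-\varepsilon b_2I(w)})$ of a probability vector supported in one face. So (4.2) gives an action $A$ with

$$\varphi_A(\bar\theta)\le1-b_1\nu+O(e^{-\varepsilon b_2I(w)}).$$

Write $t=\Psi(w)$, $Z=\Psi(w+X_A)/t$ and $\beta=\varepsilon b_2/2$. The variable $Z$ is confined to a fixed compact subinterval of $(0,\infty)$. Fix $\varepsilon$ so small that, for all solvent $w$,

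$$\mathbf EZ\le1+O(t^{2\beta})\qquad\text{and}\qquad\operatorname{Var}Z\ge c.$$

The variance bound follows from (1.1), because $\bar\theta\in Q$ stays away from 0. It implies $\mathbf EZ^{1+\beta}\ge(\mathbf EZ)^{1+\beta}+c$.

Let $f(t)=t-t^{1+\beta}$, which satisfies $0\le f'\le1$ near 0. For small $t$,

$$\mathbf Ef(tZ)\le f(t\,\mathbf EZ)-ct^{1+\beta}\le f(t)+O(t^{1+2\beta})-ct^{1+\beta}\le f(t).$$

Choose $t_0<1$ so that this holds for $t\le t_0$, and so that $f(s)\ge s/2$ at every value $s$ of $\Psi$ in $\{\Psi\le t_0\}$ or one step from it. Playing the actions just found makes $f(\Psi)$ a nonnegative supermartingale until $\Psi$ first exceeds $t_0$. By (2.3), this happens no later than ruin. Hence $p^*(w)\le2\Psi(w)/t_0\le Ce^{-I(w)}$. ∎

**Example 4.2.** Let A give the payoffs $e_1,-e_1,e_2,-e_2$ with probabilities $\frac4{12},\frac1{12},\frac4{12},\frac3{12}$, and let B be its mirror image. Put $r=\min(w_1,w_2)$. We claim that

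$$p^*(w)=4^{-r}+\tfrac32\,r\,2^{-w_1-w_2}.$$

The right side equals $2^{-w_1-w_2}g(w)$, where $g=2^{|s|}+\frac32r$ and $s=w_1-w_2$. Tilting A by $2^{-x_1-x_2}$ gives the probabilities $\frac16,\frac16,\frac16,\frac12$. Under these, the expected change of $g$ is 0 when $s\le0$, and is $2^{s-1}-\frac12>0$ when $s\ge1$. By symmetry the formula satisfies (3.1). It is bounded on the quadrant, equals 1 on the axes, and tends to 0 as $r\to\infty$. Optional stopping and Fact 3.1 identify it with $p^*$.

Thus $I(w)=r\log4$, while $p^*(n,n)=(1+3n/2)\,4^{-n}$. The adverse price responsible for the extra factor is $(\log2,\log2)$, the midpoint of the two critical prices.

## 5. Discussion

Away from the walls, a rich player values the accounts at one of finitely many price vectors and then applies the one-account rule. Theorem 3.5 does not say how to choose among the tight actions. The aperiodic strategies of [9] show that this finer choice is delicate even for $d=1$. We also have no closed form for the constants $c_j$, and no bound on the wealth at which part (b) takes effect.

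For games that are not regular, we have not determined the exact order of the correction on the walls. It would be interesting to express it through the positions of the non-critical minimizers in (2.2).

Finiteness of the menu is essential to Lemma 2.1, so freely scalable stakes would call for a different argument. We have not treated unbounded payoffs, or games with control states.

## Appendix A. Examples

### A.1. The game in the introduction

Here

$$\varphi_{\mathrm A}(\theta)=\tfrac1{27}\bigl(9e^{-\theta_1}+e^{\theta_1}+9e^{-\theta_2}+8e^{\theta_2}\bigr),$$

and $\varphi_{\mathrm B}$ is its mirror image. The prices $(\log9,0)$, $(\log2,\log2)$ and $(0,\log9)$ are adverse. The first two lie in $K_{\mathrm A}$ and the last two lie in $K_{\mathrm B}$. By convexity and (2.1), no price strictly below the broken line through them is adverse. Hence

$$I(w)=\min\{w_1\log9,\ (w_1+w_2)\log2,\ w_2\log9\}.$$

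At $(1,1)$ the middle term is the unique minimum, so Theorem 3.5 gives $p^*(n,n)\sim c\,4^{-n}$.

### A.2. Stable ties among $d$ actions

Let $d\ge2$. For $i=1,\dots,d$, let $A_i$ give the payoff $-e_i$ with probability $1/(4d-1)$, and each of the other payoffs $\pm e_k$ with probability $2/(4d-1)$. Then

$$(4d-1)\bigl(\varphi_{A_i}(\theta)-1\bigr)=4\sum_k(\cosh\theta_k-1)-(e^{\theta_i}-1).$$

Let $\theta$ be adverse and put $t=\max_k\theta_k$. We have $\cosh\theta_k-1\le(\theta_k/t)(\cosh t-1)$ and $2(\cosh t-1)=(e^t-1)(1-e^{-t})$. Therefore

$$dt\ \ge\ |\theta|_1\ \ge\ \frac{t}{2(1-e^{-t})}.$$

This forces $t\ge t_*:=-\log(1-\frac1{2d})$. The right side is strictly increasing in $t$, so $|\theta|_1\ge dt_*$, with equality only at $\theta=(t_*,\dots,t_*)$. That price is adverse. It is therefore critical, its cone contains $(1,\dots,1)$, and

$$p^*(n,\dots,n)\sim c\Bigl(1-\frac1{2d}\Bigr)^{dn}.$$

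To see that the tie is stable, choose $r>dt_*$ so that no price with a zero coordinate and $|\theta|_1\le r$ is adverse. Then $\min_A\varphi_A<1$ on the compact set of prices with a zero coordinate and $|\theta|_1=r$. Also $\varphi_A(r/d,\dots,r/d)>1$ for every $A$.

These strict inequalities, and the standing assumptions, survive small changes in the probabilities. By (2.1) they imply that the critical price attaining $I(1,\dots,1)$ has $d$ nonzero coordinates. So Corollary 3.6 applies with $k=d$ to every nearby game with the same supports, including those in which every action has positive drift in every account.
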